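# The Gaussian Price of Risk: Minimax Query Complexity of Risk-Sensitive RLHF with Linear Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many human comparisons risk aversion costs in reinforcement learning with human feedback (RLHF), for every law-invariant coherent risk measure $\rho$. Consider finite Markov Decision Processes (MDPs) with known transitions, horizon $H\ge2$, $A\ge2$ actions, deterministic rewards linear in $d\ge2$ features, and a known analytic link with slope at least $\beta$. For $\epsilon\lesssim d^{-1/2}$ and constant confidence, the minimax number of trajectory comparisons for learning an $\epsilon$-optimal policy is of order**
$$\frac{d\left(\min\{d,H\ln A\}+\kappa_d(\rho)^2\right)}{\beta^2\epsilon^2}.$$
**Here $\kappa_d(\rho)$ is the risk of the loss $\min\{|Z|,\sqrt d\}$, with $Z$ standard Gaussian. The bounds match up to universal constants for the affine link, and up to a link-dependent factor otherwise. For Conditional Value-at-Risk (CVaR), the dependence on the level $\alpha$ is therefore logarithmic, and this logarithm is necessary. For finite nonlinear classes with eluder dimension and log-cardinality at most $d$, and fixed $H$ and $A$, a Pareto variable replaces the Gaussian, up to factors logarithmic in $d$. CVaR then costs $d\min\{d,1/\alpha\}/(\beta^2\epsilon^2)$ comparisons.**

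***Index Terms*—reinforcement learning, coherent risk measures, human feedback, query complexity, minimax lower bounds**

## I. Introduction

Reinforcement Learning (RL) requires a reward function, and in many tasks nobody can write one down. RLHF infers it from human comparisons of trajectories [2], [3]. Episodes can often be simulated cheaply, while every comparison takes a person's time. The number of comparisons is thus a resource to be counted separately from the number of episodes.

When rare failures matter, the expected return is replaced by a risk measure such as CVaR [4], [5]. The cost of this change in episodes is polynomial in $1/\alpha$, because the agent must wait for rare events [6]. Its cost in comparisons is less clear. A rare trajectory can be stored and shown to a human many times. However, the agent does not know which trajectories form the lower tail, since this depends on the reward being learned.

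Ni and Lai [1] studied this question for static CVaR and stated a query complexity of $\tilde{\mathcal O}(d/(\beta^2\epsilon^2\alpha^2))$ for reward classes of eluder dimension $d$. To our knowledge, no lower bound shows whether risk aversion needs any additional comparisons once trajectories can be reused.

In this work, we answer the question for all law-invariant coherent risk measures, under the assumptions of Section II. For linear rewards, the risk measure affects the minimax query complexity only through the price it assigns to a truncated Gaussian loss (Theorem III.3). For CVaR and the affine link, the complexity is
$$\Theta\left(\frac{d\min\{d,\ H\ln A+\ln(1/\alpha)\}}{\beta^2\epsilon^2}\right).$$
One batch of comparisons attains this rate, and no adaptive strategy improves on it. For CVaR, the same number of comparisons suffices in low-rank MDPs with unknown transitions, using polynomially many episodes. We then show that bounded eluder dimension does not yield a logarithmic law. For fixed $H$ and $A$, the correct power of $1/\alpha$ for such classes is one (Theorem IV.2).

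**Related Work:** The P2R interface [7] estimates rewards to uniform accuracy $\epsilon$ with $\tilde{\mathcal O}(d^2/(\beta^2\epsilon^2))$ comparisons. Coherent risk measures are Lipschitz in the uniform norm, so this already gives a baseline that is independent of $\rho$ but quadratic in $d$. For linear rewards and one comparison per episode, [8] proves CVaR regret $\tilde{\mathcal O}((d/\beta)\sqrt{K/\alpha})$ over $K$ episodes. This corresponds to $\tilde{\mathcal O}(d^2/(\alpha\beta^2\epsilon^2))$ comparisons. The works [9], [10] also study risk-sensitive regret with preference feedback. The separation of reward-free exploration from labeling comes from [11], which treats the expected return.

Our upper bound for linear rewards uses optimal design [12] in the form of volumetric spanners [13], built by local search [14]. The term $\min\{d,H\ln A\}$ follows the usual arguments for linear bandits [15]. The main technical contribution is the risk-dependent converse. It borrows random binning from wiretap coding and privacy amplification [16], [17], and bounds a Shtarkov sum [18] by online gradient descent [19].

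Section II gives the model. Section III treats linear rewards, Section IV treats general reward classes, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

Throughout, $d,H,A\ge2$. The letters $c,C$ denote positive universal constants, and $c_\sigma>0$ depends only on the link. The variable $Z$ is standard Gaussian and $U$ is uniform on $(0,1)$.

### A. Episodic Markov Decision Processes (MDPs)

An MDP has a finite state space of arbitrary size, $A$ actions, horizon $H$, and a known initial distribution. A random initial state can be generated from a fixed one with one extra step. Policies may be randomized and history-dependent, and $\mathbb P^\pi$ denotes the law of the trajectory $\tau$ under $\pi$. A trajectory is *feasible* if some policy produces it with positive probability. The uniformly random policy satisfies
$$\mathbb P^\pi(\tau)\le A^H\,\mathbb P^{\rm unif}(\tau)\quad\text{for all }\pi,\tau.\tag{1}$$

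Rewards $r_h^\star(s,a)\in[0,1]$ are deterministic and unobserved, and $r^\star(\tau)=\sum_h r^\star_h(s_h,a_h)$. We fix a feasible reference $\tau_0$ and write $r_{\tau_0}(\tau)=r(\tau)-r(\tau_0)$.

### B. Coherent Risk Optimization

Let $\rho$ be a functional on the bounded random variables of an atomless probability space. We assume that it depends only on the law of its argument and is *coherent*: it is monotone, superadditive and positively homogeneous, and $\rho(X+t)=\rho(X)+t$. The agent maximizes $\rho(r^\star(\tau))$ with $\tau\sim\mathbb P^\pi$. Examples are CVaR and the Entropic Value-at-Risk [21]:
$$\mathrm{CVaR}_\alpha(X)=\inf_{d\mathbb Q/d\mathbb P\le1/\alpha}\mathbb E_{\mathbb Q}X,\qquad \mathrm{EVaR}_\alpha(X)=\inf_{\mathrm{KL}(\mathbb Q\|\mathbb P)\le\ln(1/\alpha)}\mathbb E_{\mathbb Q}X.$$

The risk of a loss $L$ is $\bar\rho(L)=-\rho(-L)$. This functional is monotone and sublinear. We use four elementary facts.

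- **(R1)** $\bar\rho$ respects stochastic dominance. To see this, write both losses as nondecreasing functions of $U$.
- **(R2)** $|\rho(X)-\rho(X')|\le\bar\rho(|X-X'|)$.
- **(R3)** $\psi(p):=\bar\rho(\mathbf 1\{U\le p\})$ is nondecreasing and subadditive, with $\psi(0)=0$.
- **(R4)** $\bar\rho(L)\ge\mathbb EL$ when $L$ takes finitely many values. Indeed, write $L=f(U)$ for a step function $f$. The average of the copies $f(U+i/n\bmod1)$, $i\le n$, converges uniformly to $\mathbb EL$.

**Definition II.1.** The *Gaussian price* and the *Pareto price* of $\rho$ are
$$\kappa_d(\rho)=\bar\rho\big(\min\{|Z|,\sqrt d\}\big),\qquad \nu_d(\rho)=\bar\rho\big(\min\{U^{-1/2},\sqrt d\}\big).$$

The identity $\mathbb P(|Z|>t)=e^{-t^2/2}\mathbb Ee^{-t|Z|}$ and Jensen's inequality give
$$e^{-(t+1)^2}\le\mathbb P(|Z|>t)\le e^{-t^2/2},\qquad t\ge0.\tag{2}$$

### C. Function Approximation

The agent knows a class $\mathcal R\ni r^\star$. The class is *linear* if $r_h(s,a)=\langle\theta,\phi_h(s,a)\rangle$ for known features in $\mathbb R^d$ and $\|\theta\|_2\le B$. Let $x(\tau)$ be the feature sum of $\tau$ minus that of $\tau_0$. We rescale so that $\|x(\tau)\|_2\le1$. No query bound will depend on $B$.

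**Definition II.2** (Eluder dimension [20], in the form of [7])**.** $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence $x_1,x_2,\dots$ with the following property. For some $\epsilon'\ge\epsilon$, every index $i$ has *witnesses* $f_i,g_i\in\mathcal F$ with
$$\sum_{j<i}(f_i-g_i)^2(x_j)\le\epsilon'^2\le(f_i-g_i)^2(x_i).$$

### D. Online RLHF

A comparison of two feasible trajectories returns an independent bit with mean $\sigma(r^\star(\tau)-r^\star(\tau'))$. As in [1], [7], trajectories may be compared repeatedly.

**Assumption II.3.** The link $\sigma:[-H,H]\to[0,1]$ is known and real-analytic, with $\sigma(z)+\sigma(-z)=1$ and $\sigma'\ge\beta>0$. We write $\beta_0=\sigma'(0)$.

The logistic and probit links qualify. So does the affine link $\sigma(z)=\frac12+\beta z$, for which $\beta_0=\beta$.

**Definition II.4.** $Q_{\rm lin}$ is the least $Q$ with the following property. For every known MDP and every $d$-dimensional linear class, some algorithm makes at most $Q$ adaptive comparisons and, for each $r^\star\in\mathcal R$, returns an $\epsilon$-optimal policy with probability at least $0.9$. Episodes are not counted.

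$Q_{\rm gen}$ is defined in the same way over finite classes with $\ln|\mathcal R|\le d$ and $\dim_E(\{r_{\tau_0}:r\in\mathcal R\},\epsilon/4)\le d$, where the domain is the set of feasible trajectories.

## III. Risk-Sensitive RLHF with Linear Rewards

Our algorithm selects $2d$ trajectories before it requests any label. To cover unknown transitions as well, it takes a model $\hat{\mathbb P}$ satisfying
$$\sup_\pi\mathrm{TV}(\hat{\mathbb P}^\pi,\mathbb P^\pi)\le\eta.\tag{3}$$
Known transitions correspond to $\eta=0$.

Let $g$ be the inverse of $\sigma$, continued to $\mathbb R$ by its tangent lines at the endpoints. Then $0<g'\le1/\beta$, and $g'$ is Lipschitz with constant $M_\sigma=\max|\sigma''|/\beta^3$. Given $\tau_1,\dots,\tau_{2d}$, put $x_i=x(\tau_i)$ and $\Sigma=\lambda^2I+\sum_ix_ix_i^\top$. The *leverage* of $\tau$ is $x(\tau)^\top\Sigma^{-1}x(\tau)$. We call $\tau$ *covered* if its leverage is at most $2$.

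---
**Algorithm 1** Risk-HF-Span

**Given:** repetitions $n$, model $\hat{\mathbb P}$, accuracies $\eta$ and $\epsilon$.

**Initialization:** $\epsilon_n\leftarrow1/(\beta\sqrt n)$, $\lambda\leftarrow\epsilon_n/B$, and $\tau_i\leftarrow\tau_0$ for $i\le2d$.

1. While some policy gives uncovered trajectories $\hat{\mathbb P}$-probability above $2\eta$, run it until an uncovered trajectory occurs. Substitute this trajectory for the $\tau_i$ of least leverage.
2. Compare each $\tau_i$ with $\tau_0$ exactly $n$ times, and let $\bar o_i$ be the average outcome.
3. Set $\hat\theta=\Sigma^{-1}\sum_ix_i\,g(\bar o_i)$. Let $\hat r(\tau)$ be $\langle\hat\theta,x(\tau)\rangle$ clipped to $[-H,H]$.
4. Return an $\epsilon/4$-optimal policy for $\rho$ under $(\hat{\mathbb P},\hat r)$.
---

For a given $n$ and $\eta$, steps 1–3 do not involve $\rho$. The first lemma shows that their output serves all risk measures at once. Write $d_A=\min\{d,H\ln A\}$.

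**Lemma III.1.** *Suppose Assumption II.3 and (3) hold, and $n\ge d\beta^2M_\sigma^2$. Step 1 makes at most $3d\ln(1+2/\lambda^2)$ substitutions. With probability at least $1-\delta$, for all $\rho$ and all $\pi$, with $\tau\sim\mathbb P^\pi$,*
$$\bar\rho\big(|\hat r(\tau)-r^\star_{\tau_0}(\tau)|\big)\le7\epsilon_n\sqrt{d_A+\kappa_d(\rho)^2+\ln(4/\delta)}+6H\psi(\eta).$$

For the converse, we offer the agent two lotteries over codewords. A secret codeword $w$ determines the reward. The outcome $w$ is harmful, and every other outcome is nearly harmless. The agent needs only one bit, namely which lottery contains $w$. The next lemma shows that adaptive comparisons cannot learn this bit cheaply.

**Lemma III.2.** *Under Assumption II.3, there are a universal integer $b_0$ and a number $\gamma_0>0$, depending only on $\sigma$, such that the following holds. For each integer $b\ge b_0$ and $m=2^{17}b$, there is a set $V\subset\{\pm1\}^m$, split into halves $V_+,V_-$ of size $2^b$, with two properties.*

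*(a) Distinct $v,v'\in V$ satisfy $|\langle v,v'\rangle|\le m/128$.*

*(b) Let $0<\gamma\le\gamma_0$ and let $w$ be uniform on $V$. A learner adaptively chooses $y\in[-2,2]^m$ and $|a|\le2\gamma_0$, and observes a bit with mean $\sigma(a+\gamma\langle w,y\rangle/m)$. With at most $(b/(64\beta_0\gamma))^2$ observations, it identifies the half containing $w$ with probability at most $0.55$.*

A general risk measure may spread its weight over many tail levels. We therefore use codes of many lengths, and divide the $d$ dimensions among them according to a subgradient of $\bar\rho$. This gives the main result.

**Theorem III.3.** *Suppose Assumption II.3 holds and $0<\epsilon\le c_\sigma/\sqrt d$. For every law-invariant coherent $\rho$,*
$$c\,\frac{d\,\big(d_A+\kappa_d(\rho)^2\big)}{\beta_0^2\epsilon^2}\ \le\ Q_{\rm lin}\ \le\ C\,\frac{d\,\big(d_A+\kappa_d(\rho)^2\big)}{\beta^2\epsilon^2}.$$
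*Algorithm 1 attains the upper bound with $\eta=0$, $\delta=0.1$ and*
$$n=\left\lceil784\,\big(d_A+\kappa_d(\rho)^2+\ln(4/\delta)\big)/(\beta\epsilon)^2\right\rceil.\tag{4}$$

**Proposition III.4.** *Keep these assumptions, but let the transitions be unknown. Suppose that $\psi(p)\le p/\alpha$, as holds for $\mathrm{CVaR}_\alpha$, and that (3) holds with $\eta=\alpha\epsilon/(64H)$. With $n$ as in (4), Algorithm 1 is $\epsilon$-optimal with probability at least $1-\delta$. It makes $2dn$ comparisons and uses $\mathcal O(dH\ln(2+B^2n)/(\alpha\epsilon))$ episodes in expectation.*

Such a model can be learned without human feedback in low-rank MDPs with a finite realizable model class $\mathcal F$. FLAMBE [22] returns, with probability $1-\delta$, a model whose expected one-step total variation error is at most $\eta/H$ at every step under every Markov policy. Its number of episodes is polynomial in the rank, $A$, $H$, $1/\eta$ and $\ln(|\mathcal F|/\delta)$. A Markov policy maximizes each such expected error, so summing over the steps gives (3).

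**Example III.5.** *For $\mathrm{CVaR}_\alpha$ and $\mathrm{EVaR}_\alpha$, $\kappa_d^2=\Theta(\min\{d,\ln(e/\alpha)\})$. For the worst-case return, $\kappa_d^2=d$.*

To check the first claim, note that both envelopes lie in the KL ball of radius $\ln(1/\alpha)$. On that ball, $\mathbb E_{\mathbb Q}Z^2/4\le\ln(1/\alpha)+\ln\mathbb Ee^{Z^2/4}$. Both envelopes also contain $\mathbb P$ and its conditioning on any event of probability $\alpha$. Hence $\kappa_d\ge1/2$ and, by (2), $\kappa_d\ge\min\{\sqrt d,\sqrt{\ln(1/\alpha)}-1\}$.

The method also applies to the quantile $\mathrm{VaR}_\alpha(X)=\sup\{t:\mathbb P(X<t)\le\alpha\}$, which is not coherent. Even the median is as expensive as the worst case.

**Corollary III.6.** *Suppose Assumption II.3 holds, $d\ge C$ and $\epsilon\le c_\sigma/\sqrt d$. For $\mathrm{VaR}_\alpha$ with any $\alpha\in(0,1)$, we have $cd^2/(\beta_0\epsilon)^2\le Q_{\rm lin}\le Cd^2/(\beta\epsilon)^2$.*

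By contrast, with linear rewards and the affine link, ***CVaR RLHF has the same order of minimax query complexity as risk-neutral RLHF whenever $\alpha\ge A^{-H}$.***

## IV. Risk-Sensitive RLHF with General Reward Classes

Linearity makes the estimation error sub-Gaussian across trajectories. For a general class, least squares controls only its second moment, which permits a Pareto tail. We show that this loss is unavoidable, even when the eluder dimension is small.

Our hard classes hide one marked cell in each of $J$ blocks of $2m$ cells. A secret $w\in[2m]^J$ marks the cells $(j,w_j)$, and $I_w$ denotes their indicator. These indicators can have eluder dimension of order $Jm$. The next lemma reduces it to order $d$ by adding a perturbation too small to help the learner.

**Lemma IV.1.** *Let $1\le m\le d$, $J=\lceil d/\ln(2d)\rceil$, $\gamma>0$ and $\zeta=\gamma/(32\sqrt d)$. There are functions $\xi_w:[J]\times[2m]\to\{0,1\}$ such that each of the classes*
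$$\{\gamma I_w+\zeta\xi_w\}_w\qquad\text{and}\qquad\{\gamma(1-I_w)+\zeta\xi_w\}_w$$
*has log-cardinality at most $2d$ and eluder dimension at most $Cd$ at every scale.*

**Theorem IV.2.** *Suppose Assumption II.3 holds, $d\ge C$ and $0<\epsilon\le c_\sigma/\sqrt d$. For every law-invariant coherent $\rho$,*
$$\frac{c}{\ln^3d}\cdot\frac{d\min\{d,A^H+\nu_d(\rho)^2\}}{\beta_0^2\epsilon^2}\ \le\ Q_{\rm gen}\ \le\ C\ln d\cdot\frac{d\min\{d,A^H\nu_d(\rho)^2\}}{\beta^2\epsilon^2}.$$

Up to logarithms and the factor $(\beta_0/\beta)^2$, the two sides agree when $A^H$ is bounded, when $\nu_d$ is bounded, or when $A^H\ge d$.

**Example IV.3.** *For $\mathrm{CVaR}_\alpha$, integrating over $\{U\le\alpha\}$ gives $\nu_d^2=\Theta(\min\{d,1/\alpha\})$. With $H,A$ fixed and the affine link, $Q_{\rm gen}=\tilde\Theta(d\min\{d,1/\alpha\}/(\beta\epsilon)^2)$.*

**Remark IV.4.** *Take the affine link, $A=2$, $H=\lceil\log_2d\rceil$ and constant $\alpha$. The lower bound is then $\tilde\Omega(d^2/(\beta\epsilon)^2)$, on MDPs with polynomially many states. In these instances, centering does not change the eluder dimension. Hence the bound linear in $d$ stated in [1, Theorem III.4] requires an additional hypothesis or factor.*

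## V. Conclusion

We have determined the minimax number of human comparisons for linear rewards and every law-invariant coherent risk measure, for analytic links and $\epsilon\lesssim d^{-1/2}$. The risk measure enters only through its Gaussian price, and one batch of comparisons is optimal. For general classes with fixed $H$ and $A$, the Pareto price plays the same role up to logarithms. We have not closed the link factor $(\beta_0/\beta)^2$, or the gap between $A^H+\nu_d^2$ and $A^H\nu_d^2$. We also make no claim that the selection and planning steps are computationally efficient.

## Appendix A: Upper Bounds for Linear Rewards

### Proof of Lemma III.1

The leverages $l_i$ of the $2d$ stored trajectories sum to at most $d$, so the least is at most $1/2$. Replacing that $x_i$ by a vector $x$ of leverage $l>2$ multiplies $\det\Sigma$ by
$$(1+l)(1-l_i)+(x^\top\Sigma^{-1}x_i)^2\ge3/2.$$
Since $\lambda^{2d}\le\det\Sigma\le(\lambda^2+2)^d$, the bound on substitutions follows. By (3), every policy run in step 1 yields an uncovered trajectory with probability greater than $\eta$. At termination, every policy does so with probability at most $3\eta$.

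Condition on the selected trajectories. Put $\varepsilon_i=g(\bar o_i)-\mathbb Eg(\bar o_i)$. These variables are independent, and bounded differences gives $\mathbb Ee^{t\varepsilon_i}\le e^{t^2\epsilon_n^2/8}$. By Taylor's theorem, the bias $\Delta_i=\mathbb Eg(\bar o_i)-\langle\theta^\star,x_i\rangle$ satisfies $|\Delta_i|\le M_\sigma/(8n)$.

For a covered $\tau$ with $x=x(\tau)$, let $c_i=x^\top\Sigma^{-1}x_i$. Then $\sum_ic_i^2\le2$, and
$$\langle\hat\theta-\theta^\star,x\rangle=\underbrace{\sum_ic_i\varepsilon_i}_{G(\tau)}+\sum_ic_i\Delta_i-\lambda^2x^\top\Sigma^{-1}\theta^\star.$$
The last two terms are bounded in absolute value by $M_\sigma\sqrt d/(4n)\le\epsilon_n$ and $\sqrt2\lambda B=\sqrt2\epsilon_n$.

Set $W(\tau)=G(\tau)^2/(2\epsilon_n^2)$ on covered trajectories and $W=0$ elsewhere. If $\mathbb Ee^{tX}\le e^{t^2v/2}$ for all $t$, then $\mathbb Ee^{X^2/(4v)}\le\sqrt2$. Therefore
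$$\mathbb Ee^{W(\tau)}\le\sqrt2\ \text{ for each }\tau,\qquad \mathbb Ee^{\|\varepsilon\|_2^2/\epsilon_n^2}\le2^d.$$
Let $\iota=\ln(4/\delta)$, and note that $W\le\|\varepsilon\|_2^2/\epsilon_n^2$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_{\tau\sim\mathbb P^{\rm unif}}e^{W(\tau)}\le e^\iota\qquad\text{and}\qquad\max_\tau W(\tau)\le d+\iota.$$

This event involves neither $\pi$ nor $\rho$. On it, (1) gives $\mathbb P^\pi(W>\iota+H\ln A+t)\le e^{-t}$ for all $\pi$ and $t\ge0$. Thus $W$ is stochastically dominated by $\iota+\min\{d,H\ln A+E\}$, where $E$ is standard exponential. By (2), $\sqrt E$ is dominated by $1+|Z|$. Hence $\sqrt W$ is dominated by
$$\sqrt\iota+\sqrt{d_A}+1+\min\{|Z|,\sqrt d\}.$$

Clipping does not increase the error. By (R1), the error on covered trajectories has risk at most
$$\epsilon_n\big(4+\sqrt2(\sqrt\iota+\sqrt{d_A}+\kappa_d)\big)\le7\epsilon_n\sqrt{\iota+d_A+\kappa_d^2}.$$
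On uncovered trajectories the error is at most $2H$. By (R3), they add at most $2H\psi(3\eta)\le6H\psi(\eta)$. ∎

### Proof of the upper bound in Theorem III.3 and of Proposition III.4

For small $c_\sigma$, the choice (4) satisfies $n\ge d\beta^2M_\sigma^2$. It makes the first term in Lemma III.1 at most $\epsilon/4$. By a maximal coupling and (R2), replacing $\mathbb P^\pi$ with $\hat{\mathbb P}^\pi$ changes $\rho(\hat r)$ by at most $2H\psi(\eta)$.

So the estimated value of every policy is within $\epsilon/4+8H\psi(\eta)\le3\epsilon/8$ of its true value minus $r^\star(\tau_0)$. Step 4 therefore returns an $\epsilon$-optimal policy. When $\eta>0$, each substitution takes at most $1/\eta$ episodes in expectation. ∎

## Appendix B: Lower Bounds for Linear Rewards

Let $\ell=\ln\sigma$. Symmetry gives $\ell'(0)=2\beta_0$ and $\ell''(0)=-4\beta_0^2$. By continuity and Cauchy's estimates, there are $\gamma_0\le1/8$ and $R$, depending only on $\sigma$, such that on $[-4\gamma_0,4\gamma_0]$,
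$$\tfrac14\le\sigma\le\tfrac34,\quad\sigma'\le2\beta_0,\quad|\ell'|\le4\beta_0,\quad\ell''\le0,\quad|\ell^{(k)}|\le k!\,R^k\ \ (k\ge1).$$
Shrink $\gamma_0$ so that $2R\gamma_0\le1/4$ and $R^3\gamma_0\le\beta_0^2$. For $z,z'$ in this interval, bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(z))\,\|\,\mathrm{Ber}(\sigma(z'))\big)\le32\beta_0^2(z-z')^2.\tag{5}$$

In all constructions the transitions do not depend on the secret, so episodes reveal nothing. We write the return as $H/2-L$, so that the agent minimizes $\bar\rho(L)$. In the linear constructions, one constant feature supplies the base reward $1/2$ at each step.

### Proof of Lemma III.2

*Step 1: the code.* Draw $2^{b+1}$ independent uniform words. By Hoeffding's inequality, a given pair violates (a) with probability at most $2e^{-4b}$. There are fewer than $2^{2b+1}$ pairs, so some draw $V$ satisfies (a).

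Match the words in pairs, and give the two words of each pair opposite random signs $\chi(v)$. For a fixed $S\subseteq V$,
$$\mathbb P\Big(\Big|\sum_{v\in S}\chi(v)\Big|>2^{3b/4}\Big)\le2\exp(-2^{b/2-1}).$$

Let $D=2+\lceil\log_2b\rceil$. The positivity sets of a linear space of functions have VC dimension at most the dimension of the space. By Sauer's lemma [23, Ch. 13], polynomials of degree at most $D$ therefore cut out at most $(|V|+1)^{(m+1)^D}$ subsets of $V$. The logarithm of this number is $\exp(\mathcal O(\ln^2b))$.

For large $b_0$, some $\chi$ thus has absolute sum at most $2^{3b/4}$ on all these subsets. Define $V_\pm=\chi^{-1}(\pm1)$. Integrating over the level sets of $e^q$ gives
$$\Big|\sum_{v\in V}\chi(v)e^{q(v)}\Big|\le2^{3b/4}\max_{v\in V}e^{q(v)}\qquad\text{whenever }\deg q\le D.\tag{6}$$

*Step 2: total leakage.* Fix the learner's randomness, and pad its queries so that there are exactly $n\le(b/(64\beta_0\gamma))^2$. Encode the answers as $o\in\{\pm1\}^n$. Their probability is
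$$p_w(o)=\prod_t\sigma\big(o_t(a_t+\gamma\langle w,y_t\rangle/m)\big),$$
where $a_t,y_t$ depend only on $o_1,\dots,o_{t-1}$.

On the ball $\|w\|_2\le\sqrt m$ we have $|\gamma\langle w,y_t\rangle/m|\le2\gamma$. So the negative logarithm of each factor is convex and $(8\beta_0\gamma/\sqrt m)$-Lipschitz on this ball. For $n$ convex losses, online gradient descent has regret at most the radius times the Lipschitz constant times $\sqrt n$ [19]. Here the regret is at most $8\beta_0\gamma\sqrt n\le b/8$.

The iterate $w_t$ depends only on earlier answers. Substituting $w_t$ for $w$ in the $t$-th factor therefore defines a probability distribution $\bar p$ on answer sequences. The regret bound says that $p_w(o)\le e^{b/8}\bar p(o)$ for all $w$ and $o$. Consequently,
$$\sum_o\max_{w\in V}p_w(o)\le e^{b/8}.\tag{7}$$

*Step 3: polynomial approximation.* Fix $o$. Expand the logarithm of the $t$-th factor to order $D$ around the argument $o_ta_t$. Summing over $t$ gives a polynomial $q_o$ of degree at most $D$ such that, on $V$,
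$$|\ln p_w(o)-q_o(w)|\le n(2R\gamma)^{D+1}\le\frac{b^2R^3\gamma}{2^9\beta_0^2}\,4^{-(D-2)}\le\frac1{512}.$$
In particular, $|e^{q_o(w)}-p_w(o)|\le0.01\,p_w(o)$. By (6) and (7), the probability of guessing $\chi(w)$ is at most
$$\frac12+\frac1{2|V|}\sum_o\Big|\sum_w\chi(w)p_w(o)\Big|\le\frac12+\frac12\Big(0.01+1.01\cdot\frac{2^{3b/4}e^{b/8}}{2^{b+1}}\Big).$$
Since $e^{1/8}<2^{1/4}$, this is at most $0.55$ for large $b_0$. ∎

### Proof of the lower bound in Theorem III.3

We prove the two terms separately. Consider a learner that makes at most $Q$ comparisons. We will use that a variable $T\in[0,1]$ with $\mathbb ET\ge0.4$ satisfies $\mathbb P(T\ge1/4)\ge0.2$.

**The term $d\,d_A$.** Let $m=\min\{d-1,H\lfloor\log_2A\rfloor\}$ and $J=\lfloor(d-1)/m\rfloor$. Then $m\ge d_A/2$ and $Jm\ge d/4$.

The state $j$ is uniform on $[J]$ and never changes. The actions spell an arbitrary word $v\in\{\pm1\}^m$, with each step choosing at most $\lfloor\log_2A\rfloor$ coordinates. Coordinate $i$ adds $\gamma w_{ji}v_i/m$ to the reward of its step, where $\gamma=4\epsilon$ and the signs $w_{ji}$ are independent and uniform.

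The best policy has the constant return $H/2+\gamma$. Let $T$ be the probability that the output policy chooses $v_i\ne w_{ji}$ in state $j$, averaged over $(j,i)$. By (R4), its suboptimality is at least $2\gamma T$.

Flipping $w_{ji}$ affects only the comparisons that involve state $j$, and changes their arguments by at most $4\gamma/m$. Each comparison involves at most two states. By (5) and the chain rule, the KL divergence between the two transcript laws, averaged over $w,j,i$, is at most $2^{10}\beta_0^2\gamma^2Q/(Jm^2)$.

Suppose this is at most $1/50$. Pinsker's inequality bounds the average total variation distance by $0.1$, so $\mathbb ET\ge0.45$. The learner is then $2\epsilon$-suboptimal with probability at least $0.2$. Hence
$$Q_{\rm lin}\ge c\,d\,d_A/(\beta_0\epsilon)^2.\tag{8}$$

**The term $d\,\kappa_d^2$.**

*Step 1: weights of the tail levels.* For $k\ge1$, let $b_k=4^kb_0$ and $m_k=2^{17}b_k$. Let $K\ge0$ be maximal with $\sum_{k\le K}m_k\le d/4$. Take disjoint events $E_1,\dots,E_{K+1}$ with $\mathbb P(E_k)=2^{-b_k}$, and define
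$$F(a)=\bar\rho\Big(\sum_{k\le K+1}a_k\mathbf 1_{E_k}\Big),\qquad\Gamma=F(2,4,\dots,2^{K+1}).$$
The function $F$ is sublinear and monotone. A subgradient $\mu$ at $(2^k)_k$ therefore satisfies
$$F(a)\ge\langle\mu,a\rangle\ \text{ for all }a,\qquad\sum_k2^k\mu_k=\Gamma,\qquad0\le\mu_k\le1.$$
Put $\omega_k=2^k\mu_{k+1}$ for $1\le k\le K$, and $\omega=\sum_k\omega_k$. Then $\Gamma\le2+2\omega$.

Let $C_1=2^{10}\sqrt{b_0}$. We claim that $\min\{|Z|,\sqrt d\}$ is stochastically dominated by $C_1(1+\sum_k2^k\mathbf 1_{E_k})$. Compare their probabilities of exceeding $t$.

- For $t<C_1$, the second probability is one.
- For $C_12^{k-1}\le t<C_12^k$ with $k\le K+1$, the first is at most $e^{-C_1^24^k/8}\le\mathbb P(E_k)$, and the second is at least $\mathbb P(E_k)$.
- For $t\ge C_12^{K+1}$, the first is zero, because the maximality of $K$ gives $d<C_1^24^{K+1}$.

By (R1), $\kappa_d\le C_1(3+2\omega)$. If $\omega<1$, then $\kappa_d$ is bounded and (8) suffices. Assume from now on that $\omega\ge1$, so that
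$$\Gamma\le4\omega,\qquad\kappa_d\le5C_1\omega.\tag{9}$$

*Step 2: the MDP.* Level $k\le K$ has $J_k=\max\{1,\lceil d\omega_k/(2\omega m_k)\rceil\}$ blocks. Each block has $m_k$ coordinates of its own and uses the code $V^k$ of Lemma III.2 with $b=b_k$. The blocks occupy at most $d/2+d/4$ coordinates, which leaves one for the constant feature.

Set $u=32\epsilon/\omega$ and $\gamma_k=2^ku$. Then $\gamma_k\le\epsilon\sqrt d\le\gamma_0$. Block $(k,j)$ has a secret $w_{kj}$, drawn independently and uniformly from $V^k$.

The initial state is block $(k,j)$ with probability $2^{-b_k}/J_k$. Otherwise it is an idle state, where $L=0$. In a block, the first action selects $V^k_+$ or $V^k_-$. The next state is $(k,j,v)$, with $v$ uniform on the selected half. That state incurs the only loss of the episode,
$$L=\gamma_k\langle w_{kj},v\rangle/m_k.$$
These rewards are linear and lie in $[0,1]$.

*Step 3: wrong choices are costly.* Let $Y=2^k$ when the episode starts at level $k$, and $Y=0$ when it is idle. By (9), $\bar\rho(uY/128)\le u\omega/32$. The policy that always avoids the half containing the secret has $L\le uY/128$, by Lemma III.2(a). The optimal risk is thus at most $u\omega/32$.

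For the output policy, let $f_{kj}$ be its probability of selecting the half containing $w_{kj}$ in block $(k,j)$. Let $f_k$ be the average over $j$, and put $T=\sum_k\omega_kf_k/\omega$.

Let $S_k$ be the event that the episode starts at level $k$ and draws $v$ equal to the block's secret. Its probability is $f_k2^{-2b_k}$, which is at least $\mathbb P(E_{k+1})$ when $f_k\ge1/8$. Moreover,
$$L+uY/128\ge u\sum_k2^k\mathbf 1_{S_k}.$$
Subadditivity, (R1) and the subgradient inequality now give
$$\bar\rho(L)+\frac{u\omega}{32}\ \ge\ u\,\bar\rho\Big(\sum_{k:f_k\ge1/8}2^k\mathbf 1_{E_{k+1}}\Big)\ \ge\ u\sum_{k:f_k\ge1/8}\omega_k.$$
If $T\ge1/4$, the last sum is at least $\omega/8$. The suboptimality is then at least $u\omega/16=2\epsilon$.

*Step 4: wrong choices are frequent.* Let $N_{kj}$ count the comparisons that involve block $(k,j)$, so that $\sum N_{kj}\le2Q$. Given all other secrets, these comparisons have the form in Lemma III.2(b), and the remaining comparisons can be simulated. Let
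$$n_k=\Big(\frac{b_k}{64\beta_0\gamma_k}\Big)^2\ge\frac{m_k}{2^{29}\beta_0^2u^2}.$$
Run the learner, and abort before $N_{kj}$ exceeds $n_k$. If it finishes, sample its action in the block and guess the opposite half. Lemma III.2(b) and Markov's inequality give
$$\mathbb Ef_{kj}\ge0.45-\mathbb EN_{kj}/n_k.$$
Since $\omega_k/(\omega J_k)\le2m_k/d$, summing over the blocks yields
$$\mathbb ET\ge0.45-2^{31}\beta_0^2u^2Q/d.$$

If $Q\le2^{-36}d/(\beta_0u)^2$, then $\mathbb ET\ge0.4$, and the learner fails with probability at least $0.2$. By (9),
$$Q_{\rm lin}\ge\frac{2^{-46}d\,\omega^2}{\beta_0^2\epsilon^2}\ge c\,\frac{d\,\kappa_d^2}{\beta_0^2\epsilon^2}.$$
Together with (8), this proves the theorem. ∎

### Proof of Corollary III.6

Apply Lemma III.1 with the worst-case risk measure, $\eta=0$ and the uniform policy. With $Cd^2/(\beta\epsilon)^2$ comparisons, the error is at most $\epsilon/4$ on all feasible trajectories. Quantiles are $1$-Lipschitz in the uniform norm, which gives the upper bound.

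For the lower bound, take the MDP of Step 2 for the worst-case risk measure. Here $\omega\ge1$ when $d\ge C$, since $\kappa_d=\sqrt d$. Scale the initial distribution by $1-\alpha$, and add an initial state of probability $\alpha$ with the known loss $2\gamma_K$, using the constant feature.

Under every policy, $\mathrm{VaR}_\alpha$ in the new MDP equals the worst-case return in the old one. Comparisons with the new state have $|a|\le2\gamma_0$, so Step 4 is unchanged. ∎

## Appendix C: General Reward Classes

### Proof of Lemma IV.1

There are at most $2d^2$ cells and $(2m)^J\le e^{2d}$ secrets. Draw all bits $\xi_w(x)$ independently and uniformly. Put $n_0=2^{14}d$ and $k=\lceil32\ln(2d^2)\rceil$. Given a set $X$ of $n_0$ cells, call two distinct secrets *close on $X$* if their bits differ on at most $n_0/4$ cells of $X$.

Along the edges of a forest on the secrets, the bitwise differences are independent and uniform. So all $k$ edges of a given forest are close on $X$ with probability at most $e^{-kn_0/8}$. Since
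$$(2d^2)^{n_0}\,e^{4dk}\,e^{-kn_0/8}<1,$$
we can fix bits for which no $X$ admits such a forest. For each $X$, the graph of close pairs then has fewer than $2k$ non-isolated vertices, and hence fewer than $2k^2$ edges.

Consider an eluder sequence at scale $\epsilon'$ for either class. Necessarily $\epsilon'\le2\gamma$. Each cell appears at most twice, and each pair serves as witnesses at most twice. Otherwise the sum in Definition II.2 would be at least $2\epsilon'^2$.

If the sequence is longer than $2n_0$, its first $2n_0$ terms thus contain a set $X$ of $n_0$ distinct cells. Wherever the bits of two secrets differ, their functions differ by at least $\zeta$. The bits of every later witness pair therefore differ on at most $4\gamma^2/\zeta^2=n_0/4$ cells of $X$, so the pair is close on $X$. The length of the sequence is at most $2n_0+4k^2\le Cd$. ∎

### Proof of the upper bound in Theorem IV.2

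Write $\nu=\nu_d(\rho)\in[1,\sqrt d]$ and $f^\star=r^\star_{\tau_0}$. The first stage follows [7]. Fix $\gamma\ge\epsilon/4$, and extend an eluder sequence of feasible trajectories at scale $\gamma$ until it is maximal. Its length is at most $d$.

By Hoeffding's inequality, $Cd^2\ln d/(\beta\gamma)^2$ comparisons estimate $f^\star$ at all its points to within $\gamma/(2\sqrt d)$, with probability $0.95$. Let $\mathcal B$ consist of the centered rewards that fit these estimates to that accuracy. Then $f^\star\in\mathcal B$. By maximality, every $f\in\mathcal B$ satisfies $|f-f^\star|<\gamma$ on all feasible trajectories. Taking $\gamma=\epsilon/4$ and using (R2) proves the bound $Cd^2\ln d/(\beta\epsilon)^2$.

For the other bound, take $\gamma=\epsilon\sqrt d/(4\nu)$. Draw $n$ fresh trajectories from the uniform policy and compare each once with $\tau_0$. Let $\hat f\in\mathcal B$ minimize the squared error of $\sigma(f)$ on these labels.

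For a finite class $\mathcal F$ of $[0,1]$-valued functions containing the regression function, least squares with binary labels has mean squared estimation error at most $C\ln(|\mathcal F|/\delta)/n$ with probability $1-\delta$ [24, Ch. 1]. Hence $n=CdA^H\nu^2/(\beta\epsilon)^2$ ensures, with probability $0.95$, that
$$\mathbb E^{\rm unif}(\hat f-f^\star)^2\le A^{-H}\big(\epsilon/(4\nu)\big)^2.$$

By (1), Markov's inequality and the uniform bound $\gamma$, under every policy $|\hat f-f^\star|$ is stochastically dominated by $\frac{\epsilon}{4\nu}\min\{U^{-1/2},\sqrt d\}$. Its risk is at most $\epsilon/4$, so planning with $\hat f$ gives an $\epsilon$-optimal policy. The two stages use at most $C(A^H+\ln d)\,d\nu^2/(\beta\epsilon)^2$ comparisons. ∎

### Proof of the lower bound in Theorem IV.2

It suffices to build classes whose eluder dimension and log-cardinality are at most $Cd$. We may then replace $d$ by $d'=\lfloor d/C\rfloor$, since $\nu_{d'}\ge\sqrt{d'/d}\,\nu_d$.

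*Step 1: two MDPs.* We use the notation of Lemma IV.1. In both MDPs, the initial state is idle with probability $1/2$, and is otherwise a uniform block $j\in[J]$. Idle trajectories have $L=0$, and $\tau_0$ is one of them. Each MDP has a parameter $p\in[d^{-1/2},1]$, and we set $\gamma=16\epsilon/p$. Then $\zeta\le\gamma p/32$, and $\gamma\le\gamma_0$ for small $c_\sigma$.

*(i)* Choose a power of two $m\le d$ that maximizes $\sqrt m\,\psi(1/m)$, and let $p=\psi(1/m)$. Comparison with $m=1$ gives $p\ge d^{-1/2}$. The pointwise bound
$$\min\{U^{-1/2},\sqrt d\}\le\sum_{0\le k\le\log_2d}2^{(k+1)/2}\,\mathbf 1\{U\le2^{-k}\}$$
gives $mp^2\ge c\nu_d^2/\ln^2d$. The first action selects one of two fixed halves of the block. The next state is a uniform cell of that half, and the loss is $\gamma I_w+\zeta\xi_w$ at that cell. Let $f_j$ be the probability that the output policy selects the marked half of block $j$.

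*(ii)* Let $m=\min\{d,\lfloor A^H/2\rfloor\}$ and $p=1$. The state records the block and the past actions, and the $H$ actions select any cell of the block. The last step incurs the loss $\gamma(1-I_w)+\zeta\xi_w$ at that cell. Let $f_j$ be the probability that the output policy misses the marked cell of block $j$.

In both cases the optimal risk is at most $\zeta$. Suppose that $\sum_jf_j\ge J/4$. Then the risk of the output policy is at least $\gamma p/8$. In (i) this holds because $\psi(1/(8m))\ge p/8$ by (R3), and in (ii) it follows from (R4). The suboptimality is thus at least $3\gamma p/32>\epsilon$.

*Step 2: an auxiliary experiment.* Draw $w$ uniformly. Let $n_1=\lfloor2^{-14}(\beta_0\gamma)^{-2}\rfloor$, which is positive for small $c_\sigma$, and suppose that $Q\le Jmn_1/80$.

As soon as a cell has taken part in $n_1$ comparisons, we tell the learner whether it is marked. Call this a *probe*. There are at most $N=\lfloor Jm/40\rfloor$ probes.

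In the auxiliary experiment, probes are answered truthfully. Labels are generated as if $\zeta=0$ and the only marked cells were those already revealed. The argument of a label then differs from the true one by at most $\zeta$, plus $\gamma$ if an unrevealed marked cell is involved. The latter occurs in at most $Jn_1$ comparisons.

Let $\mathbb P$ and $\tilde{\mathbb P}$ be the joint laws of the secret and the run in the true and auxiliary experiments. By (5) and the chain rule,
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le64\beta_0^2\big(\zeta^2Q+\gamma^2Jn_1\big)\le J/100.$$

*Step 3: success is unlikely.* In the auxiliary experiment, fix all randomness except $w$. The run is then determined by the sequence of probe answers, padded with negative answers to length $N$. A possible sequence with $i$ positive answers fixes the output policy and $i$ coordinates of $w$.

For a fixed policy, $f_j\in[0,1]$ depends only on $w_j$ and has mean at least $1/2$. By convexity, $\mathbb Ee^{-f_j}\le(1+e^{-1})/2\le e^{-3/8}$. Summing over answer sequences, and dropping the constraints from negative answers, gives
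$$\tilde{\mathbb E}\,e^{-\sum_jf_j}\le\sum_i\binom Ni(2m)^{-i}e^{-3(J-i)/8}\le e^{-3J/8+N/m}.$$

The event $\mathcal E=\{\sum_jf_j<J/4\}$ thus has $\tilde{\mathbb P}(\mathcal E)\le e^{-J/10}$. By the data processing inequality,
$$\mathbb P(\mathcal E)\le\frac{J/100+\ln2}{J/10}<\frac12$$
once $J\ge20$. By Step 1, the learner fails with probability greater than $1/2$.

A successful learner therefore needs more than $Jmn_1/80\ge cJmp^2/(\beta_0\epsilon)^2$ comparisons. Case (i) gives $cd\nu_d^2/(\beta_0^2\epsilon^2\ln^3d)$, and case (ii) gives $cd\min\{d,A^H\}/(\beta_0^2\epsilon^2\ln d)$. The larger of the two proves the claim. ∎

## References

[1] X. Ni and L. Lai, "Provably Efficient Risk-Sensitive Reinforcement Learning with Human Feedback," in *Proc. IEEE International Symposium on Information Theory*, 2026.

[2] P. F. Christiano *et al.*, "Deep Reinforcement Learning from Human Preferences," *Advances in Neural Information Processing Systems*, vol. 30, 2017.

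[3] L. Ouyang *et al.*, "Training Language Models to Follow Instructions with Human Feedback," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[4] R. T. Rockafellar and S. Uryasev, "Optimization of Conditional Value-at-Risk," *Journal of Risk*, vol. 2, 2000.

[5] P. Artzner, F. Delbaen, J. M. Eber, and D. Heath, "Coherent Measures of Risk," *Mathematical Finance*, vol. 9, 1999.

[6] K. Wang, N. Kallus, and W. Sun, "Near-Minimax-Optimal Risk-Sensitive Reinforcement Learning with CVaR," in *Proc. International Conference on Machine Learning*, 2023.

[7] Y. Wang, Q. Liu, and C. Jin, "Is RLHF More Difficult than Standard RL? A Theoretical Perspective," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[8] X. Ni and L. Lai, "Robust Risk-Sensitive Reinforcement Learning from Corrupted Human Feedback," *arXiv:2609.38938*, 2026.

[9] Y. Chen, Y. Du, P. Hu, S. Wang, D. Wu, and L. Huang, "Provably Efficient Iterated CVaR Reinforcement Learning with Function Approximation and Human Feedback," *arXiv:2307.02842*, 2023.

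[10] Y. Zhao, J. Aguilar Escamilla, W. Lu, and H. Wang, "RA-PbRL: Provably Efficient Risk-Aware Preference-Based Reinforcement Learning," *arXiv:2410.23569*, 2024.

[11] W. Zhan, M. Uehara, W. Sun, and J. D. Lee, "Provable Reward-Agnostic Preference-Based Reinforcement Learning," *arXiv:2305.18505*, 2023.

[12] J. Kiefer and J. Wolfowitz, "The Equivalence of Two Extremum Problems," *Canadian Journal of Mathematics*, vol. 12, 1960.

[13] E. Hazan and Z. Karnin, "Volumetric Spanners: An Efficient Exploration Basis for Learning," *Journal of Machine Learning Research*, vol. 17, 2016.

[14] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight Bounds for Volumetric Spanners and Applications," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[16] A. D. Wyner, "The Wire-Tap Channel," *Bell System Technical Journal*, vol. 54, 1975.

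[17] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized Privacy Amplification," *IEEE Transactions on Information Theory*, vol. 41, 1995.

[18] Y. M. Shtarkov, "Universal Sequential Coding of Single Messages," *Problems of Information Transmission*, vol. 23, 1987.

[19] M. Zinkevich, "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," in *Proc. International Conference on Machine Learning*, 2003.

[20] D. Russo and B. Van Roy, "Eluder Dimension and the Sample Complexity of Optimistic Exploration," *Advances in Neural Information Processing Systems*, vol. 26, 2013.

[21] A. Ahmadi-Javid, "Entropic Value-at-Risk: A New Coherent Risk Measure," *Journal of Optimization Theory and Applications*, vol. 155, 2012.

[22] A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun, "FLAMBE: Structural Complexity and Representation Learning of Low Rank MDPs," *Advances in Neural Information Processing Systems*, vol. 33, 2020.

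[23] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[24] D. J. Foster and A. Rakhlin, "Foundations of Reinforcement Learning and Interactive Decision Making," *arXiv:2312.16730*, 2023.
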